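# The Value of Derivatives in Global Optimization of Functions with Lipschitzian First Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to powers of $\ln N$, the worst-case number of trials needed to minimize a function with an $L$-Lipschitz gradient over a box $D\subset R^N$ to accuracy $\varepsilon$. We assume that $N$ is sufficiently large, that evaluations are exact, and that the edges of $D$ are at least $N\rho$, where $\rho=2\sqrt{\varepsilon/L}$. Let $V$ be the ratio of the volume of $D$ to that of a ball of radius $\rho$, and let a trial return the function value and $k$ directional derivatives, $0\le k\le N$. The answer is $N^2V/(k+1)$ for deterministic methods and $NV/(k+1)$ for randomized methods that succeed with probability $1/2$. Thus a gradient is worth about $N$ function values, and randomization saves another factor of about $N$. The upper bounds are attained by a multistart method that uses $\rho$ but not $L$. Methods that fix their trial points in advance need exponentially more trials, at least a constant times $(4/3)^{N/2}V$.

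**Key words:** Global optimization, Lipschitzian first derivatives, optimal algorithms, lower bounds, randomization.

## 1. Introduction

We study the number of trials required to solve

$$f^\star=\min f(y),\quad y\in D,\tag{1.1}$$

$$D=\{y\in R^N: a_i\le y_i\le b_i,\ 1\le i\le N\}.\tag{1.2}$$

The objective belongs to the class $F_L$ of differentiable functions on $R^N$ such that

$$|\nabla f(x)-\nabla f(y)|\le L|x-y|\quad\text{for all }x,y\in R^N,\tag{1.3}$$

where $|\cdot|$ is the Euclidean norm.

Many methods for this class use derivatives to shorten the search; see Breiman and Cutler (1993), Baritompa (1994), Gergel (1997), and Sergeyev and Kvasov (2015). Gergel's basic method allows $L$ to be unknown and uses derivatives along the diagonals of boxes. This leads to three questions. How many trials can derivatives save? Is one directional derivative as useful as a gradient? Does the saving require knowledge of $L$?

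The classical worst-case theory does not settle these questions. For Lipschitz functions, sequential methods have no advantage over passive ones (Sukharev (1972)). For $F_L$ with fixed $N$, the optimal number of trials has order $\varepsilon^{-N/2}$, and a grid of function values attains this order (Nemirovsky and Yudin (1983), Novak (1988); see also Vinod *et al.* (2020)). However, the usual lower bound hides a well of radius $2\sqrt{\varepsilon/L}$, while the usual upper bound samples within $\sqrt{2\varepsilon/L}$ of a minimizer. The two bounds differ by a factor of about $2^{N/2}$, which conceals any effect of derivatives. Benning (2025, Section 1.2) argues informally from the hidden well that gradients give no worst-case benefit. We show that they do, and we measure the benefit.

An *evaluation* returns one exact number, $f(x)$ or $\langle\nabla f(x),v\rangle$, at a point $x\in D$. A *$k$-trial* consists of the value and $k$ directional derivatives at one point, $0\le k\le N$. Points and directions may depend on all earlier answers. A method must return an *$\varepsilon$-optimal* point, that is, $y\in D$ with $f(y)\le f^\star+\varepsilon$. A randomized method has measurable rules and a random seed, and must succeed with probability at least $1/2$ for each $f\in F_L$. Let $n_k^{\rm det}$ and $n_k^{\rm ran}$ be the smallest sufficient budgets of $k$-trials. Put

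$$\rho=2\sqrt{\varepsilon/L},\qquad V=\frac{\operatorname{vol}D}{\omega_N\rho^N},\tag{1.4}$$

where $\omega_N$ is the volume of the unit ball. We assume throughout that

$$b_i-a_i\ge N\rho,\quad 1\le i\le N.\tag{1.5}$$

The letters $c,C$ denote positive absolute constants. "Large $N$" means that $N$ exceeds an absolute constant. Our main result is that, for large $N$,

$$c\,\frac{N^2V}{k+1}\le n_k^{\rm det}\le C\,\frac{N^2V}{k+1}\ln^2N,\tag{1.6}$$

$$c\,\frac{NV}{(k+1)\ln^3N}\le n_k^{\rm ran}\le C\,\frac{NV}{k+1}\ln N.\tag{1.7}$$

Lower bounds for exact function values have recently been proved for convex problems (Kerger (2026), Zhang *et al.* (2026)) and for finding stationary points (Xia and Yuan (2026)). Those bounds are polynomial in $N$. Here the method makes exponentially many evaluations, and we must show that it still cannot spread the cost of a gradient over many locations.

Section 2 describes the algorithm. Sections 3 and 4 prove the deterministic and randomized lower bounds. Section 5 treats passive methods.

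## 2. Algorithm for the Sequential Case

APPROACH. We use the extension theorem of Wells (1973); see also Le Gruyer (2009). Values $z_x$ and vectors $g_x$, prescribed on a set $E\subset R^N$, are the values and gradients of a function in $F_1$ if and only if

$$z_y\le z_x+\tfrac12\langle g_x+g_y,y-x\rangle+\tfrac14|x-y|^2-\tfrac14|g_x-g_y|^2\quad\text{for all }x,y\in E.\tag{2.1}$$

LEMMA 1. *Let $\varphi\in F_1$, $p\in R^N$ and $z\in R$. Consider the inequality*

$$4(\varphi(x)-z)\le|x-p|^2+2\langle\nabla\varphi(x),x-p\rangle-|\nabla\varphi(x)|^2.\tag{2.2}$$

*(a) If $\varphi(p)=z$ and $\nabla\varphi(p)=0$, then (2.2) holds for every $x$.*

*(b) If $z\le\inf\varphi$, there is $f\in F_1$ with $f(p)=z$ whose value and gradient agree with those of $\varphi$ at every $x$ satisfying (2.2).*

*Proof.* Inequality (2.2) is (2.1) for the ordered pair $(p,x)$, with value $z$ and gradient $0$ at $p$. This gives (a).

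For (b), prescribe these data at $p$ and the data of $\varphi$ at the points satisfying (2.2). If $p$ itself satisfies (2.2), the two prescriptions agree. Only the reversed pairs $(x,p)$ remain to be checked. With $g=\nabla\varphi(x)$, they require

$$z\le\varphi(x)-\tfrac12|g|^2+\tfrac14|x-p-g|^2.$$

This holds because $z\le\varphi(x-g)\le\varphi(x)-|g|^2/2$. ∎

The use of two-sided curvature bounds to enlarge exclusion regions goes back to Baritompa (1994) and Baritompa and Cutler (1994). We use part (a) to show that a short descent, with a step rule of Armijo's type, succeeds from nearly the full distance $\rho$. Part (b) gives the lower bounds.

SCHEME. Let $\Phi$ be a face of $D$, possibly $D$ itself, and let $\pi$ be the projection onto $\Phi$. For $k\ge1$, let $g(x)$ be the gradient of the restriction of $f$ to the affine hull of $\Phi$. For $k=0$, approximate this gradient by coordinate differences of step $\rho/(25N^{3/2})$, directed into $\Phi$. The error is then at most $L\rho/(50N)$. In both cases, computing $f(x)$ and $g(x)$ costs at most $CN/(k+1)$ trials.

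A *start* is a pair $(\Phi,u)$ with $u$ in the affine hull of $\Phi$. The descent from this start is as follows.

1. Put $x=\pi u$ and compute $f(x)$ and $g(x)$. If $g(x)=0$, stop. Otherwise put $h=\rho/|g(x)|$.
2. Compute
$$x^+=\pi(x-hg(x)),\qquad q=2\langle g(x),x-x^+\rangle-|x-x^+|^2/h.$$
3. If $f(x^+)\le f(x)-q/4$, accept the step and replace $x$ by $x^+$. Otherwise halve $h$.
4. Perform Steps 2 and 3 a total of $J=\lceil6\ln N\rceil+4$ times.

LEMMA 2. *Let $N\ge2$, and let a global minimizer $y^\star$ lie in the relative interior of $\Phi$. If $|u-y^\star|^2\le(1-1/N)\rho^2$, the descent computes a value not exceeding $f^\star+L\rho^2/4$.*

*Proof.* By translation and scaling, assume $L=\rho=1$, $y^\star=0$ and $f^\star=0$. The gradient of the restriction vanishes at $0$. The error in $g=g(x)$ is at most $\zeta=1/(50N)$.

Suppose that all computed values exceed $1/4$. Put $d=1-|x|^2$, so that initially $d\ge1/N$. As long as $d\ge1/N$, we have $|g|\le2$, and Lemma 1(a) gives

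$$2\langle g,x\rangle\ge4f(x)-|x|^2-2\zeta\ge4f(x)-1+d/2>d/2.\tag{2.3}$$

In particular $|g|>d/4$, so the initial $h$ lies in $[1/2,4N]$.

An accepted step has $q<4f(x)-1$. The projection property and (2.3) then give

$$|x^+|^2\le|x-hg|^2-|x-hg-x^+|^2=|x|^2-2h\langle g,x\rangle+hq\le|x|^2-hd/2.$$

Thus each acceptance multiplies $d$ by at least $1+h/2$, and $d\ge1/N$ persists.

Next we show that every step with $h\le1$ is accepted. Put $\ell=|x-x^+|$. The inequality $\langle x-hg-x^+,y-x^+\rangle\le0$, applied to $y=x$ and $y=0$, yields

$$\langle g,x-x^+\rangle\ge\ell^2/h,\qquad h\langle g,x^+\rangle\le\langle x-x^+,x\rangle-\ell^2\le\ell.$$

Hence $d/4\le\langle g,x\rangle\le\ell/h+2\ell\le3\ell/h$, which implies $\zeta\le\ell/(4h)$. Therefore

$$f(x^+)-f(x)+\frac q4\le-\frac12\langle g,x-x^+\rangle+\zeta\ell+\frac{\ell^2}2-\frac{\ell^2}{4h}\le0.$$

It follows that $h\ge1/2$ throughout and that there are at most $\log_2N+3$ halvings. Since $d\le1$, there are at most $\log_{5/4}N$ acceptances. The sum of these numbers is less than $J$, a contradiction. ∎

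To choose the starts, fix $0<r\le\rho$. For a face $\Phi$ of dimension $j$, form the box $\Phi^+$ by extending each edge by $r$ at both ends. Put

$$\mu(\Phi)=\frac{\operatorname{vol}_j\Phi^+}{\omega_jr^j},$$

with $\mu(\Phi)=1$ for a vertex. Since $\omega_N\le2^{N-j}\omega_j$, assumption (1.5) gives

$$\mu:=\sum_\Phi\mu(\Phi)\le\frac{\prod_i(b_i-a_i+6r)}{\omega_Nr^N}\le e^6(\rho/r)^NV.\tag{2.4}$$

Fix a global minimizer $y^\star$. Call a start *good* if $y^\star$ lies in the relative interior of $\Phi$ and $|u-y^\star|\le r$.

*Random starts.* Choose $\Phi$ with probability $\mu(\Phi)/\mu$, and then choose $u$ uniformly in $\Phi^+$. This start is good with probability $1/\mu$. Among $\lceil\mu\rceil$ independent starts, at least one is good with probability at least $1-1/e$.

*Deterministic starts.* By Rogers (1957), for each $j\le N$ there is a periodic covering of $R^j$ by balls of radius $r$ with density at most $CN\ln N$. By averaging, some translate has at most $CN\ln N\,\mu(\Phi)$ centres in $\Phi^+$. The balls with these centres cover $\Phi$. Taking these centres for all faces guarantees a good start.

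The method takes $r=\rho\sqrt{1-1/N}$, descends from every start, and returns the best point found. Since $(\rho/r)^N\le2$, Lemma 2 and (2.4) prove the following statement.

THEOREM 1. *Let $N\ge2$, and let $\rho>0$ satisfy (1.5). For every $L>0$ and $f\in F_L$, the deterministic version has error at most $L\rho^2/4$ after at most $CN^2V\ln^2N/(k+1)$ $k$-trials. The randomized version attains this error with probability at least $1-1/e$ after at most $CNV\ln N/(k+1)$ $k$-trials.*

REMARK 1. The method does not use $L$, and $\rho$ can be chosen from the available budget. The lower bounds below hold even when $L$ is known. A bound on $L$ is still needed to certify a prescribed numerical accuracy.

## 3. Lower Bound for the Deterministic Case

APPROACH. In this section and the next we count single evaluations. We also require an evaluation at the returned point. Since $V\ge N^N/\omega_N$, this extra evaluation affects only the constants.

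We show that an evaluation excludes very little of its surrounding ball of radius $\rho$, unless about $N$ other evaluations lie close to it. This gives one factor $N$. The second factor comes from the covering bound of Coxeter, Few and Rogers (1959). We need that bound for unequal radii (compare Glazyrin (2019)), and include a proof by their simplex method.

LEMMA 3. *If finitely many closed balls with radii in $[1/2,2]$ cover a box $D$, their total volume is at least $cN\operatorname{vol}D$.*

*Proof.* Translate the balls by the lattice generated by the edges of $D$. This gives a periodic covering of $R^N$. Take its weighted Delaunay subdivision, which is dual to the power diagram (Aurenhammer (1987)). This is a periodic subdivision into polytopes whose vertices are centres of balls. For each cell there is a point $o$ such that the balls at its vertices all minimize $|o-y|^2-r^2$ among the balls $B(y,r)$. The minimum is nonpositive because $o$ is covered.

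Triangulate the cells periodically without adding vertices. Consider a simplex $T$ with vertices $y_0,\dots,y_N$ and radii $r_0,\dots,r_N$, and place its centroid at $0$. Then

$$S:=\sum_i|y_i|^2\le\sum_i|y_i-o|^2\le\sum_ir_i^2.$$

Let $K_i$ be the intersection of $B(y_i,r_i)$ with the cone of $T$ at $y_i$. Let $Z_i$ be uniform on the facet opposite $y_i$. Integration along rays gives

$$\operatorname{vol}K_i=\operatorname{vol}T\cdot\mathbb E\,(r_i/|Z_i-y_i|)^N.$$

The barycentric coordinates of $Z_i$ have means $1/N$ and second moments $(1+\delta_{jl})/(N(N+1))$. Thus $\mathbb EZ_i=-y_i/N$ and $\mathbb E|Z_i|^2=S/(N(N+1))$, so

$$\sum_i\mathbb E|Z_i-y_i|^2=(1+3/N)S.$$

Apply Jensen's inequality to $t^{-N/2}$, with weights $r_i^2/\sum_jr_j^2$ and arguments $|Z_i-y_i|^2/r_i^2$. Each weight is at most $16/(N+1)$. Hence

$$\sum_i\operatorname{vol}K_i\ge\frac{N+1}{16}(1+3/N)^{-N/2}\operatorname{vol}T.$$

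Sectors with a common vertex have disjoint interiors. Summing over one period proves the lemma. ∎

THEOREM 2. *For large $N$, under (1.5), every deterministic method with accuracy $\varepsilon$ on $F_L$ requires at least $cN^2V$ evaluations.*

*Proof.* Scale so that $L=\rho=1$ and $\varepsilon=1/4$. Run the method on the zero function. Let $x_1,\dots,x_n$ be the evaluation points, with repetitions, and let $v_1,\dots,v_n$ be the directions. For an evaluation of the value, put $v_i=0$. Set

$$w=N^{-2/3},\qquad\gamma=\frac{8\ln N}N,\qquad R^2=1+\frac1N.$$

Call $i$ *crowded* if more than $N/20$ indices $j$ satisfy $|x_j-x_i|\le2w$, and *sparse* otherwise. For sparse $i$, let $E_i$ be the span of the vectors $x_j-x_i$ and $v_j$ over those indices. Then $\dim E_i\le N/10$. Let $P_i$ be the orthogonal projector onto $E_i^\perp$.

(1). We claim that for every $p\in D$ there is an index $i$ with $|x_i-p|<R$ for which one of the following holds:

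- (a) $i$ is crowded;
- (b) $|x_i-p|^2\le R^2-\gamma/4$;
- (c) $i$ is sparse and $|P_i(x_i-p)|\le1/2$.

Suppose this fails at $p$, and let $A=\{i:|x_i-p|<R\}$. Every $i\in A$ is sparse. The vectors $g_i=\gamma P_i(x_i-p)$, $i\in A$, satisfy

$$|g_i|\le2\gamma,\qquad\langle g_i,x_i-p\rangle\ge\gamma/4.$$

Define, with all sums taken over $A$,

$$\beta_i(y)=\Big(1-\frac{|y-x_i|^2}{w^2}\Big)_+^{10},\qquad\psi_i=\frac{\beta_i}{1+\sum_l\beta_l},\qquad\varphi(y)=\sum_i\psi_i(y)\langle g_i,y-x_i\rangle.$$

By sparseness, each point lies in the supports of at most $N/20$ of the $\beta_i$. Put $\Lambda=N^{1/10}/w$. For $m=1,2$, Hölder's inequality gives

$$\sum_i\|\nabla^m\beta_i\|\le Cw^{-m}\sum_i\beta_i^{1-m/10}\le C\Lambda^m\Big(1+\sum_i\beta_i\Big).$$

The quotient rule yields $\sum_i\|\nabla^m\psi_i\|\le C\Lambda^m$. Consequently

$$|\varphi|\le2\gamma w,\qquad\|\nabla^2\varphi\|\le C\gamma(w\Lambda^2+\Lambda)\le CN^{-2/15}\ln N.$$

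For large $N$, therefore, $\varphi\in F_1$ and $\varphi\ge-1/4$.

Consider any evaluation index $j$. Whenever $|x_j-x_i|\le w$ and $i\in A$, the vector $g_i$ is orthogonal to $x_j-x_i$ and to $v_j$. Hence

$$\varphi(x_j)=0,\qquad G_j:=\nabla\varphi(x_j)=\sum_i\psi_i(x_j)g_i,\qquad\langle G_j,v_j\rangle=0.$$

Moreover, $|G_j|\le2\gamma$ and

$$\langle G_j,x_j-p\rangle=\sum_i\psi_i(x_j)\langle g_i,x_i-p\rangle\ge\frac\gamma4\sum_i\psi_i(x_j).$$

If $j\in A$, the last sum is at least $1/2$ and (b) fails. If $j\notin A$, then $|x_j-p|\ge R$. In both cases,

$$|x_j-p|^2+2\langle G_j,x_j-p\rangle-|G_j|^2\ge R^2-4\gamma^2>1.$$

Apply Lemma 1(b) with $z=-(R^2-4\gamma^2)/4$. It gives $f\in F_1$ with $f(p)<-1/4$ on which every answer, and the value at the returned point, is zero. The method fails on $f$. This contradiction proves the claim.

(2). We now cover by balls the points $p$ in cases (a)–(c).

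In case (b), one ball per index suffices. Its volume is $\omega_N(R^2-\gamma/4)^{N/2}\le2\omega_N/N$.

In case (c), take a $1/2$-net of the ball of radius $3/2$ in $E_i$, with at most $7^{N/10}$ points, and translate it by $x_i$. The balls of radius $1/\sqrt2$ about these points cover all the points $p$ in question. Their total volume is at most $7^{N/10}2^{-N/2}\omega_N\le\omega_N/N$.

In case (a), choose a maximal set $Y$ of crowded points with mutual distances greater than $4w$. Their $2w$-neighbourhoods are disjoint, so $Y$ has at most $20n/N$ elements. About each $y\in Y$ place a ball of squared radius $R^2+1/N$. Its volume is at most $e\omega_N$.

Each crowded $x_i$ lies within $4w$ of some $y\in Y$; fix such a $y$. If $|p-x_i|<R$ but $p$ lies outside the ball about $y$, then

$$2\langle p-x_i,x_i-y\rangle>1/N-16w^2\ge1/(2N).$$

Let $u=(x_i-y)/|x_i-y|$ and $\tau=1/(16Nw)$. Then $\langle p-x_i,u\rangle>\tau$, and so

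$$|p-x_i-\tau u|^2<R^2-\tau^2\le R^2-\gamma/4.$$

Thus one further ball of volume at most $2\omega_N/N$ covers the remaining points associated with $i$.

We have covered $D$ by balls with radii in $[1/2,2]$ and total volume at most $(20e+5)\omega_Nn/N$. Lemma 3 gives $n\ge cN^2V$. ∎

A $k$-trial consists of $k+1$ evaluations, so Theorems 1 and 2 prove (1.6).

REMARK 2. An iteration of the basic method MDM of Gergel (1997) uses two new values and four new diagonal derivatives. Any deterministic method restricted to this information needs $cN^2V$ iterations in the worst case, whatever its decision rule. With full gradients, $CNV\ln^2N$ trials suffice.

## 4. Lower Bound for the Randomized Case

APPROACH. Against a zero background, a single value near the edge of a well reveals the well. We therefore mask the edge by a Gaussian sum of its own translates. A trace estimate limits what the evaluations can detect. Estimates of this kind are known in adaptive sensing (Arias-Castro *et al.* (2013)), and Gaussian masking is also used by Xia and Yuan (2026). The difficulty here is to keep the well's radius within a factor $1+O(1/N)$ of $\rho$, since the radius enters $V$ to the power $N$.

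Throughout this section $N$ is large. Scale so that

$$L=1,\qquad\rho^2=4\varepsilon=1-20/N,$$

and put $\eta=1/\ln N$ and $t_0=(\ln N)/N$. Let $\chi\in C^2(R)$ vanish for $t\le0$ and satisfy $\chi''(t)=\min(Nt,1)$ for $t\ge0$. Then $t-1/(2N)\le\chi'(t)\le t$ for $t\ge0$. With $t=(1-|y|^2)/2$, define

$$s(y)=-(1-\eta)\chi(t).$$

This function is supported in the unit ball, and

$$\nabla s=(1-\eta)\chi'(t)y,\qquad\nabla^2s=(1-\eta)\big(\chi'(t)\,\mathrm{Id}-\chi''(t)yy^T\big).\tag{4.1}$$

Thus $-1/8\le s\le0$ and $\|\nabla^2s\|\le1-\eta$.

Call $H\in C^2(R^N)$ *admissible* if $\|\nabla^jH\|\le\eta N^{j/2-1}$ everywhere, for $j=0,1,2$. Call a point $x$ *blind* for $(H,p)$ if $y=x-p$ satisfies

$$|y|^2\ge1-2t_0,\qquad2\langle\nabla H(x),y\rangle\ge-(|y|^2-1)_+-6/N.\tag{4.2}$$

Fix a randomized method with accuracy $\varepsilon$ on $F_1$ and a budget of $n$ evaluations. Extend its rules to arbitrary sequences of answers.

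LEMMA 4. *Let $H$ be admissible and $p\in D$. With probability at least $1/2$, the run on $\varphi=H+s(\cdot-p)$ evaluates at a point that is not blind for $(H,p)$.*

*Proof.* We have $\varphi\in F_1$. Let $x$ be blind and $g=\nabla\varphi(x)$. Since $t\le t_0$,

$$|\varphi(x)|\le\eta/N+t_0^2/2\le1/N,\qquad|g|^2\le(\eta N^{-1/2}+t_0)^2\le1/N.$$

If $0<t\le t_0$, then

$$2\langle\nabla s(y),y\rangle=2(1-\eta)(1-2t)\chi'(t)\ge2t-1/N-2\eta t-4t^2\ge2t-4/N.$$

With (4.2) this gives $|y|^2+2\langle g,y\rangle\ge1-10/N$. For $t\le0$ the same bound follows directly from (4.2).

Hence (2.2) holds at all blind points with $z=-(1-15/N)/4\le\inf\varphi$. By Lemma 1(b), some $f\in F_1$ has $f(p)=z$ and gives the same answers as $\varphi$ at all blind points. At such a point,

$$f(x)-f(p)\ge(1-19/N)/4>\varepsilon.$$

So the method fails on $f$ for every seed whose run on $\varphi$ visits only blind points. ∎

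The next lemma is a discrete form of Girsanov's change of measure.

LEMMA 5. *Let $\xi$ be a standard Gaussian vector in $R^M$. Suppose a deterministic procedure observes finitely many adaptively chosen linear functionals of $\xi$, and let $\Pi$ be the orthogonal projector onto their span. Fix $v\in R^M$ and put $\xi'=\xi-\Pi v$. The procedure receives the same answers on $\xi'+v$ as on $\xi$. The total variation distance between the laws of $\xi'$ and $\xi$ is at most $\frac12(\mathbb E|\Pi v|^2)^{1/2}$.*

*Proof.* Every functional used annihilates $v-\Pi v$, which proves the first assertion.

Orthonormalize the functionals in order, omitting dependent ones, to obtain $u_1,\dots,u_\nu$. After the procedure stops, complete them to an orthonormal basis. Put $\alpha_i=\langle u_i,\xi\rangle$ and $m_i=\langle u_i,v\rangle\mathbf 1_{\{i\le\nu\}}$. Both $u_i$ and $m_i$ are determined by $\alpha_1,\dots,\alpha_{i-1}$. Given these variables, $\alpha_i$ is standard normal.

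Let $\tilde{\mathbb P}$ have density $\exp\sum_i(m_i\alpha_i-m_i^2/2)$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, each $\alpha_i-m_i$ is conditionally standard normal. We have $\xi'=\sum_i(\alpha_i-m_i)u_i$, and $|\lambda|^2=\sum_i\langle\lambda,u_i\rangle^2$ for every $\lambda\in R^M$. Successive conditioning therefore gives

$$\tilde{\mathbb E}\exp\big(\langle\lambda,\xi'\rangle-|\lambda|^2/2\big)=1.$$

So $\xi'$ is standard Gaussian under $\tilde{\mathbb P}$. The relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ equals $\frac12\mathbb E|\Pi v|^2$. Pinsker's inequality completes the proof. ∎

Let $Q$ be a box with edges in $[N/2,N]$. Let $Q'$ be the concentric box whose edges are shorter by $4$. For points $p_1,\dots,p_M\in Q'$, put

$$W=\frac{\operatorname{vol}Q'}{\omega_N},\qquad\kappa=\frac{c_0N}{\ln^3N},\qquad\sigma^2=\frac{\kappa W}M,\qquad h_\xi(x)=\sigma\sum_{i=1}^M\xi_i\,s(x-p_i).$$

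The support of $h_\xi$ lies in the interior of $Q$.

LEMMA 6. *For a sufficiently small absolute constant $c_0>0$, the points $p_i$ can be chosen so that:*

*(i) every ball of squared radius $1-2t_0$ contains at most $2M/(NW)$ of them;*

*(ii) $|\nabla h_\xi|\le|\xi|/N$ everywhere, for every $\xi\in R^M$;*

*(iii) for standard Gaussian $\xi$, the function $h_\xi$ is admissible with probability at least $0.99$.*

*Proof.* Take the cell centres of a sufficiently fine regular grid in $Q'$. Every ball of radius $r\in[1/2,1]$ then contains at most $2Mr^N/W$ of them. This proves (i), because $(1-2t_0)^{N/2}\le1/N$.

Let $Y$ be uniform in the unit ball, and put $T=(1-|Y|^2)/2$. Since $\mathbb P(T>t)\le e^{-Nt}$, we have $\mathbb ET^m\le m!/N^m$. The direction of $Y$ is independent of $T$. Its inner product with a unit vector $u$ has second moment $1/N$ and fourth moment at most $3/N^2$. By (4.1),

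$$\mathbb E\,s(Y)^2\le6/N^4,\qquad\mathbb E(\partial_us(Y))^2\le2/N^3,\qquad\mathbb E(\partial_u^2s(Y))^2\le5/N^2.$$

The corresponding Riemann sums over $Q'$ converge uniformly in $x$ and $u$. For a fine enough grid, therefore,

$$\sigma^2\sum_i\big(\partial_u^js(x-p_i)\big)^2\le\tau_j^2:=7\kappa N^{j-4},\qquad j=0,1,2.\tag{4.3}$$

The case $j=1$ and the Cauchy–Schwarz inequality give (ii), since $7\kappa\le N$.

For (iii) we use Dudley's (1967) bound. If a centred continuous Gaussian process $Z$ has standard deviations at most $\tau$ and $L^2$ covering numbers $\mathcal N(\cdot)$, then

$$\mathbb E\sup|Z|\le C\tau\Big(1+\int_0^1\sqrt{\ln\mathcal N(r\tau)}\,dr\Big).$$

Take $Z(x,u)=\partial_u^jh_\xi(x)$, where $x\in Q$ and $|u|=1$. Its variances are bounded by (4.3). The function $\partial_u^js(y)$ is $CN$-Lipschitz in $(y,u)$, and an increment of $Z$ involves at most $4M/W$ terms. So $Z$ is $C\sqrt\kappa\,N$-Lipschitz in $L^2$. The index set lies in $R^{2N}$ and has diameter at most $CN^{3/2}$. Hence $\mathcal N(r\tau_j)\le(CN^5/r)^{2N}$, and

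$$\mathbb E\sup_x\|\nabla^jh_\xi(x)\|\le C\tau_j\sqrt{N\ln N}\le C\sqrt{c_0}\,\eta N^{j/2-1}.$$

For small $c_0$, Markov's inequality gives (iii). ∎

THEOREM 3. *For large $N$, under (1.5), every randomized method with accuracy $\varepsilon$ on $F_L$ requires at least $cNV/\ln^3N$ evaluations.*

*Proof.* (1). Divide $D$ into $m$ congruent boxes with edges in $[N/2,N]$. In each box place an independent copy of the Gaussian field of Lemma 6, replacing it by zero if it is not admissible. Run the method on the sum. For some box $Q$, the expected number of evaluations in its interior is at most $n/m$. Fix this box.

Let $G$ be the sum of the fields in the other boxes. Put $H_\xi=G+h_\xi$, where $h_\xi$ is the field in $Q$ before any replacement. The supports are disjoint, so $H_\xi$ is admissible whenever $h_\xi$ is.

Put $n_1=100n/m$. Let $\mathcal A$ be the event that $h_\xi$ is admissible and the run on $H_\xi$ makes at most $n_1$ evaluations in the interior of $Q$. By Lemma 6(iii) and Markov's inequality, $\mathbb P(\mathcal A)\ge0.98$. We shall derive a contradiction from

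$$n_1\le\kappa W/100.\tag{4.4}$$

(2). Interrupt the run on $H_\xi$ just before it would exceed $n_1$ evaluations in the interior of $Q$. For fixed $G$ and a fixed seed, this is a procedure of the kind in Lemma 5. Its projector $\Pi$ has rank at most $n_1$.

Choose $I$ uniformly from $\{1,\dots,M\}$, independently of everything else. Put $p=p_I$ and $v=e_I/\sigma$, where $e_I$ is the coordinate vector. Then $h_v=s(\cdot-p)$, and

$$\mathbb E|\Pi v|^2=\frac{\mathbb E\operatorname{tr}\Pi}{M\sigma^2}\le\frac{n_1}{\kappa W}\le0.01.\tag{4.5}$$

Put $\xi'=\xi-\Pi v$. With probability at least $0.99$ we have $|\Pi v|\le1$. In that case Lemma 6(ii) gives

$$|\nabla H_{\xi'}-\nabla H_\xi|\le1/N\quad\text{everywhere}.\tag{4.6}$$

(3). On $\mathcal A$, consider an evaluation point $x$ in the interior of $Q$. Write $g=\nabla H_\xi(x)$ and $y=x-p$. Each of the conditions

$$|y|^2\ge1-2t_0,\qquad|y+(1+\ln N)g|^2\ge1-2t_0\tag{4.7}$$

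excludes $p$ from one ball that does not depend on $I$. By Lemma 6(i), the probability that $\mathcal A$ occurs and (4.7) fails for some such $x$ is at most $4n_1/(NW)\le0.01$.

Conditions (4.7) imply

$$2\langle g,y\rangle\ge-(|y|^2-1)_+-2/N.\tag{4.8}$$

Indeed, if (4.8) fails, then $\langle g,y\rangle<-1/N$ and $|y|^2+2\langle g,y\rangle<1-2/N$. Since $|g|\le\eta/\sqrt N$, this would give

$$|y+(1+\ln N)g|^2<1-\frac2N-2t_0+\frac{(1+\eta)^2}N\le1-2t_0.$$

Thus, with probability at least $0.96$, the event $\mathcal A$ occurs and (4.6)–(4.8) hold. In this case every evaluation point is blind for $(H_{\xi'},p)$. If $|y|<2$, the point lies in the interior of $Q$, and (4.6)–(4.8) imply (4.2). If $|y|\ge2$, then (4.2) follows from $|\nabla H_{\xi'}|\le1/2$.

(4). On $\mathcal A$, Lemma 5 shows that the run on $H_\xi$ coincides with the run on $H_{\xi'+v}=H_{\xi'}+s(\cdot-p)$. Hence the event

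$$\text{the run on }H_{\xi'}+s(\cdot-p)\text{ visits only points blind for }(H_{\xi'},p)$$

has probability at least $0.96$.

Apply Lemma 5 conditionally on $G$, $I$ and the seed, and then use Jensen's inequality and (4.5). Replacing $\xi'$ by $\xi$ changes the probability of this event by at most $0.05$. The resulting event therefore has probability at least $0.91$. But $(G,\xi,I)$ is independent of the seed, so Lemmas 4 and 6(iii) bound its probability by $0.51$.

This contradiction disproves (4.4). Therefore

$$n\ge10^{-4}\kappa mW\ge10^{-4}\kappa(1-8/N)^N\rho^NV\ge cNV/\ln^3N.\qquad∎$$

Theorems 1 and 3 prove (1.7).

## 5. Comparison with Passive Methods

A method is *passive* if it chooses all its trial points before receiving any answer. The returned point may depend on the answers and need not be a trial point. Optimal strategies for univariate smooth classes were studied by Zaliznyak and Ligun (1978). In many dimensions, passive methods lose an exponential factor.

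THEOREM 4. *For large $N$, under (1.5), the least number of $N$-trials for a randomized passive method with accuracy $\varepsilon$ on $F_L$ lies between $c(4/3)^{N/2}V$ and $C(4/3)^{N/2}V$.*

*Proof.* Let $L=1$. For the upper bound, draw the random starts of Section 2 with $r^2=3\varepsilon=3\rho^2/4$, and make one trial at each point $x=\pi u$. By (2.4), their number is at most $C(4/3)^{N/2}V$. Return a minimizer over $D$ of the majorant

$$U(y)=\min_x\big[f(x)+\langle\nabla f(x),y-x\rangle+|y-x|^2/2\big]\ge f(y).$$

A good start gives $d=|x-y^\star|\le r$, and we may assume $d>0$. Write $\langle\nabla f(x),x-y^\star\rangle=\alpha d^2$. The norm of the gradient along the face lies between $|\alpha|d$ and $d$, so $|\alpha|\le1$. At $y=x+\alpha_+(y^\star-x)$, Lemma 1(a) gives

$$U(y)-f^\star\le(1+2\alpha-\alpha^2-2\alpha_+^2)\,d^2/4\le d^2/3\le\varepsilon.$$

For the lower bound, put $r^2=3\varepsilon(1+1/N)$ and $\theta(t)=-(4r/3-t)_+^2/2$. Define

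$$\varphi_1(t)=\begin{cases}t^2/2-4r^2/9,&t\le2r/3,\\ \theta(t),&t\ge2r/3,\end{cases}\qquad\varphi_2(t)=\begin{cases}(t-2r/3)_+^2/2-r^2/9,&t\le r,\\ \theta(t),&t\ge r.\end{cases}$$

Both functions are $C^1$, with $|\varphi_i''|\le1$ almost everywhere and $0\le\varphi_i'(t)\le t$ for $t\ge0$. Hence $\varphi_i(|y|)\in F_1$. They agree for $t\ge r$, and their minima differ by $r^2/3>\varepsilon$.

Choose $p_1,\dots,p_4$ uniformly in $D$ and $I$ uniformly in $\{1,2,3,4\}$, all independently. The balls $B(p_i,4r/3)$ are disjoint except with probability at most $6\cdot3^N/V\le1/8$. When they are disjoint, put

$$f(y)=\varphi_1(|y-p_I|)+\sum_{i\ne I}\varphi_2(|y-p_i|),$$

and otherwise put $f=0$. Then $f\in F_1$.

The probability that one of $n$ passive trial points lies within $r$ of some $p_i$ is at most $4n(r/\rho)^N/V$. If the balls are disjoint and this does not happen, the answers do not depend on $I$. Every $\varepsilon$-optimal point lies in the ball about $p_I$, so the conditional probability of success is at most $1/4$. Thus

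$$\frac12\le\frac18+\frac14+\frac{4n}V\Big(\frac r\rho\Big)^N.$$

Since $(r/\rho)^N\le\sqrt e\,(3/4)^{N/2}$, the lower bound follows. ∎

## 6. Conclusions

For large $N$ and under (1.5), estimates (1.6) and (1.7) give the worst-case cost of minimizing functions with Lipschitzian first derivatives, up to logarithms of the dimension. To this precision, each directional derivative is worth one function value, and finite differences are an optimal substitute for gradients. The method that attains these bounds needs no estimate of the Lipschitz constant. Unlike the case of Lipschitz functions, choosing trials sequentially saves an exponential factor.

The exact powers of $\ln N$ remain open. The constants in the lower bounds have not been optimized, and the results do not rank methods in small dimensions or on particular test problems.
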